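# A SQUARE-ROOT LAW FOR TWO-STAGE SYMMETRIC SPLITTING WITH A FIXED NUMBER OF INNER ITERATIONS FOR THE SYMMETRIC MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian showed that a symmetric regular splitting $M=B+C$ for a solvable symmetric monotone linear complementarity problem tolerates suitably controlled subproblem errors. We determine how far this control can be replaced by a fixed number $p$ of warm-started steps of a symmetric regular splitting of $B$. For linear equations, every even $p$ gives convergence. For complementarity problems, **$p=2$ is the only number that always does**. Let $\theta_p$ be the supremum of those $\theta<2$ for which $M\preceq\theta B$ guarantees convergence, in every dimension and for every such inner splitting. We prove that $\theta_p=1$ for odd $p$, and that $\theta_p-1$ has **exact order $p^{-1/2}$** for even $p$. For large even $p$, cycles occur even for the block Jacobi method with point Jacobi inner sweeps.

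**Key words.** Two-stage methods, inexact matrix splitting, linear complementarity problems, lower bounds

**Abbreviated title.** Fixed inner iterations for the LCP

## 1. Introduction.

Let $M$ be an $n\times n$ symmetric positive semidefinite matrix and let $q\in R^n$. The solutions of the linear complementarity problem (LCP)

$$Mx+q\ge0,\quad x\ge0,\quad x(Mx+q)=0\tag{1.1}$$

are the minimizers of $f(x):=\frac12xMx+qx$ on $R^n_+$. A splitting method writes $M=B+C$ and takes $x^{i+1}$ to be the solution $y$ of

$$By+Cx^i+q\ge0,\quad y\ge0,\quad y(By+Cx^i+q)=0.\tag{1.2}$$

Throughout, $B$ is symmetric positive definite. The splitting is **regular** if $B-C$ is positive definite, that is, if

$$M\preceq\theta B\tag{1.3}$$

for some $\theta<2$.

For solvable problems and regular splittings, Luo and Tseng [8] proved convergence of the exact iterates. Pang and Yang [13] studied two-stage methods, in which (1.2) is solved approximately by a second splitting, and obtained subsequential convergence. Mangasarian [10] obtained convergence of the whole sequence under summability conditions on the errors, with block Jacobi as the main application. Luo and Tseng [9] allowed errors bounded by a small multiple of the step, without symmetry of $B$; see also Li [7]. Lee and Wright [6] allow a fixed number of inner iterations, safeguarded by a line search or by enlarging the quadratic term.

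We ask whether the theorem of [10] survives with a fixed number $p$ of inner iterations and no test or safeguard. For linear equations this is a classical subject [2, 11, 12]. There, if the inner splitting is also symmetric and regular, every even $p$ works for every $\theta<2$. We recall the short argument in Section 2.

Sign constraints change the answer. Two inner steps still work for every $\theta<2$, but no other number does. For even $p$, the range of $\theta$ in which convergence is guaranteed shrinks to

$$\theta<1+\Theta(p^{-1/2}).$$

Thus additional inner iterations can destroy convergence. The only condition of the form (1.3) that protects all even $p$ is $M\preceq B$, under which the subproblem majorizes $f$. These are worst-case statements, and the examples depend on $p$. We know of no earlier result locating this threshold.

The convergence half rests on an inequality for the inner iteration (Lemma 2.4). Its proof uses the two-step energy familiar from symmetric threshold networks [3] and the standard estimate for two-block alternating minimization (see [1]). The matching example turns a vector by many small corrections with little loss of length, an old device used for instance by Hundal [5]. Here the vector is an oscillating inner error, and turning it through the angle $\pi$ makes an even number of steps act like an odd number.

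We use the following notation. Scalar products are written $xy$, a prime denotes transposition, and $x_+$ is the componentwise positive part. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_B^2:=xBx$. The relations $A\preceq B$ and $A\prec B$ mean that $B-A$ is positive semidefinite and positive definite, respectively.

## 2. Iterate convergence with a fixed number of inner steps.

Let $B=G+(B-G)$ be a symmetric regular splitting of $B$, so that $G'=G$ and $0\prec B\prec2G$. Given $c\in R^n$, an **inner step for $c$** takes $y^l$ to the unique solution of

$$y^{l+1}=\big(y^{l+1}-(Gy^{l+1}+(B-G)y^l+c)\big)_+.\tag{2.1}$$

Equivalently, $y^{l+1}$ is the projection of $y^l-G^{-1}(By^l+c)$ on $R^n_+$ in the norm $\|\cdot\|_G$.

**2.1 ALGORITHM.** *Fix $p\ge1$ and $x^0\ge0$. Given $x^i$, put $y^0=x^i$, take $p$ inner steps for $c=Cx^i+q$, and put $x^{i+1}=y^p$.*

This is the inexact iteration of [10] with error $h^{i+1}=(B-G)(y^p-y^{p-1})$, but with no condition on that error.

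Without sign constraints the algorithm reads $x^{i+1}=x^i-B_p^{-1}(Mx^i+q)$, where

$$B_p^{-1}=\big(I-(I-G^{-1}B)^p\big)B^{-1}.$$

Simultaneous diagonalization of $B$ and $G$ shows that $B_p$ is symmetric, and that $B_p\succeq B$ for even $p$. Hence for even $p$ and $\theta<2$ the linear two-stage method is itself a regular splitting method, and it converges on consistent systems.

Define $\theta_p$ as the supremum of the numbers $\theta\in[1,2)$ with the following property: Algorithm 2.1 converges to a solution for every solvable problem (1.1) of any dimension, all $B$ and $G$ as above satisfying (1.3), and every $x^0\ge0$. Our principal result is the following.

**THEOREM 2.2.**

*(i) $\theta_p=1$ for odd $p$.*

*(ii) $\theta_2=2$, and $\theta_p<2$ for every $p\ne2$.*

*(iii) There is an absolute constant $c_0$ such that, for every even $p$,*

$$1+\max\Big\{\frac2p,\ \frac1{36\sqrt p}\Big\}\ \le\ \theta_p\ \le\ 1+\frac{c_0}{\sqrt p}.$$

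The lower bounds are proved in this section and the upper bounds in Section 3.

Consider one inner loop, started at $y^0\ge0$, and put

$$\varphi(y):=\tfrac12yBy+cy,\qquad d:=y^p-y^0,\qquad E:=\varphi(y^0)-\varphi(y^p).$$

We shall bound $\|d\|_B^2$ by a multiple of $E$. An affine change of variables, which preserves both quantities, turns $G$ into $I$, $c$ into $0$, and $R^n_+$ into a closed convex set $X$. We use these variables through Lemma 2.4. Put

$$N:=I-B,\qquad Q:=\tfrac12(I+N)\succ0.$$

Then $\|N\|<1$, and $y^{l+1}$ is the Euclidean projection of $Ny^l$ on $X$. Continue this sequence for all $l$ and define

$$s^l:=y^{l+1}-y^l,\qquad w^l:=y^{l+2}-y^l,\qquad \omega_l:=\|w^l\|,$$

$$\nu^l:=Ny^{l-1}-y^l,\qquad\varphi_l:=\varphi(y^l).$$

The projection property gives $\nu^l(y^l-z)\ge0$ for all $z\in X$. Adding two such inequalities gives

$$\|s^{l+1}\|^2\le s^{l+1}Ns^l,\qquad\|w^{l+1}\|^2\le w^{l+1}Nw^l.\tag{2.2}$$

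In particular, $\|s^l\|$ and $\omega_l$ are nonincreasing. Expanding $\varphi$ gives

$$\varphi_l-\varphi_{l+1}=\|s^l\|_Q^2+\nu^{l+1}s^l,\tag{2.3}$$

where both terms are nonnegative. Finally, $By^p=-\nu^p-Ns^{p-1}$, so

$$E=\tfrac12\|d\|_B^2-dBy^p\ \ge\ \tfrac12\|d\|_B^2+s^{p-1}Nd.\tag{2.4}$$

**LEMMA 2.3.** *If $p$ is even, then $\|d\|_B^2\le pE$.*

*Proof.* For $p=2$, (2.2) gives $s^1Nd\ge\|s^1\|^2+s^1Ns^1\ge0$, and the claim follows from (2.4). In general, apply this to each of the $p/2$ double steps and use the Cauchy–Schwarz inequality. ∎

**LEMMA 2.4.** *If $p$ is even, then $\|d\|_B^2\le72\sqrt p\,E$.*

*Proof.* By Lemma 2.3 we may assume that $p\ge4$.

*Step 1: quantities controlled by $E$.* We have $w^l=2Qs^l+\nu^{l+1}-\nu^{l+2}$. Also $\nu^{l+2}w^l\ge0$, that is, $-\nu^{l+2}s^l\le\nu^{l+2}s^{l+1}$. By (2.3),

$$\begin{aligned}\|s^l\|^2-\|s^{l+1}\|^2+\omega_l^2=2w^ls^l&\le4\|s^l\|_Q^2+2\nu^{l+1}s^l+2\nu^{l+2}s^{l+1}\\&\le4(\varphi_l-\varphi_{l+2}).\end{aligned}$$

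Summation yields

$$\|s^0\|^2-\|s^{p-1}\|^2+\sum_{l=0}^{p-2}\omega_l^2\le8E.\tag{2.5}$$

*Step 2: a second energy.* The function

$$\Psi(x,y):=\tfrac12\|x\|^2+\tfrac12\|y\|^2-xNy=\tfrac12\|x-y\|_Q^2+\tfrac14\|x+y\|_B^2$$

is jointly convex and symmetric in its arguments. The point $y^{l+1}$ minimizes $\Psi(y^l,\cdot)$ on $X$. Put $\psi_l:=\Psi(y^l,y^{l+1})$. Strong convexity gives

$$\Psi(y^{l+1},z)\ge\psi_{l+1}+\tfrac12\|z-y^{l+2}\|^2\qquad(z\in X).\tag{2.6}$$

Taking $z=y^l$ shows that $\psi_l-\psi_{l+1}\ge\frac12\omega_l^2$.

Now bound $\psi_k=\Psi(y^{k+1},y^k)$ below by the linearization of $\Psi$ at $(y^{l+1},y^l)$. The linear term in the first argument is nonnegative, by the optimality of $y^{l+1}$. Dropping it leaves

$$\psi_k\ge\Psi(y^{l+1},y^k)-\tfrac12\|y^k-y^l\|^2.$$

Together with (2.6), this gives, for $k>l$,

$$\|y^l-y^k\|^2-\|y^{l+2}-y^k\|^2\ge2(\psi_{l+1}-\psi_k)\ge(k-l-1)\,\omega_{k-1}^2.\tag{2.7}$$

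*Step 3: a window of $2m$ steps.* We compare each iterate with an endpoint of the opposite parity. Sum (2.7) over $l=0,2,\dots,2m-2$ with $k=2m+1$, and over $l=1,3,\dots,2m-1$ with $k=2m$. The coefficients on the right sum to $m(m+1)+m(m-1)$, so

$$\|y^{2m+1}-y^0\|^2+\|y^{2m}-y^1\|^2-2\|s^{2m}\|^2\ge2m^2\omega_{2m}^2.$$

Put $u:=y^{2m}-y^0$ and $v:=y^{2m+1}-y^1$. Both have norm at most $m\omega_0$. The sum of the first two terms above is identically

$$\|u\|^2+\|v\|^2+\|s^0\|^2+\|s^{2m}\|^2-\|u-v\|^2.$$

Therefore

$$\|u-v\|^2\le\|s^0\|^2-\|s^{2m}\|^2+2m^2(\omega_0^2-\omega_{2m}^2).\tag{2.8}$$

Next, (2.2) gives

$$\omega_l^2-\omega_{l+1}^2\ge2\Psi(w^l,w^{l+1})\ge\tfrac12\|w^l+w^{l+1}\|_B^2.$$

Since $u+v=\sum_{j<m}(w^{2j}+w^{2j+1})$, it follows that

$$\|u+v\|_B^2\le2m(\omega_0^2-\omega_{2m}^2).\tag{2.9}$$

Because $B\prec2I$, we have $\|u\|_B^2\le\frac12\|u+v\|_B^2+\|u-v\|^2$. Combining this with (2.8) and (2.9), and shifting the starting index, gives

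$$\|y^{l+2m}-y^l\|_B^2\le\|s^l\|^2-\|s^{l+2m}\|^2+3m^2(\omega_l^2-\omega_{l+2m}^2).\tag{2.10}$$

*Step 4: growing windows.* Let $r$ be the largest integer with $r(r-1)<p-2$. Put $l_k:=k(k-1)$ for $1\le k\le r$, and $l_{r+1}:=p-2$. The window $[l_k,l_{k+1}]$ has even length at most $2k$. Summation by parts and the monotonicity of $\omega_l$ give

$$\sum_{k=1}^rk^2(\omega_{l_k}^2-\omega_{l_{k+1}}^2)\le\sum_{k=1}^r(2k-1)\omega_{l_k}^2\le\frac32\sum_{l=0}^{l_r}\omega_l^2,$$

since $2k-1\le\frac32(l_k-l_{k-1})$ for $2\le k\le r$. The remaining window satisfies $\|y^p-y^{p-2}\|_B^2\le2\omega_{p-2}^2$.

By (2.10) and (2.5), the squared $B$-norms of these $r+1$ increments sum to at most $\frac92\cdot8E=36E$. Since $r+1\le\sqrt p+\frac32\le2\sqrt p$, the Cauchy–Schwarz inequality completes the proof. ∎

We return to the original variables. The passage from descent to convergence of the iterates follows the error bound method of [9].

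**PROPOSITION 2.5.** *Let (1.1) be solvable and let (1.3) hold with $\theta\ge1$. Suppose either that $\theta=1$, or that every inner loop satisfies $\|d\|_B^2\le\Gamma E$ for a constant $\Gamma$ with $(\theta-1)\Gamma<2$. Then the iterates of Algorithm 2.1 converge R-linearly to a solution.*

*Proof.* Let $g_i:=f(x^i)-\min_{x\ge0}f(x)$, and let $d$ and $E$ refer to the loop from $x^i$ to $x^{i+1}$. For a constant $c_1>0$,

$$g_i-g_{i+1}=E-\tfrac12dCd\ge E-\tfrac12(\theta-1)\|d\|_B^2\ge c_1E.$$

The last inner step says that $x^{i+1}$ solves (1.1) with $q$ replaced by $q+e$, where $e:=(G-B)(y^p-y^{p-1})-Cd$. By (2.2), the inner steps decrease geometrically in the $G$-norm. By (2.3), the first of them is $O(\sqrt E)$. Hence $\|d\|+\|e\|\le c_2\sqrt E$.

Let $X^*$ be the solution set. For every $\bar x\in X^*$, convexity gives

$$g_{i+1}\le(Mx^{i+1}+q)(x^{i+1}-\bar x)\le e(\bar x-x^{i+1}).$$

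Fix one solution $\bar x$ and put $\bar w:=M\bar x+q\ge0$. Then

$$f(x)-f(\bar x)=\tfrac12(x-\bar x)M(x-\bar x)+\bar wx,$$

so that $X^*=\{x\ge0\mid Mx=M\bar x,\ \bar wx=0\}$. Hoffman's theorem [4] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. Since the $g_i$ are bounded, it gives $\operatorname{dist}(x^{i+1},X^*)\le c_3\sqrt{g_{i+1}}$. Consequently

$$g_{i+1}\le c_2^2c_3^2E\le c_2^2c_3^2c_1^{-1}(g_i-g_{i+1}).$$

Thus $g_i$ tends to zero geometrically, and so does $\|x^{i+1}-x^i\|=O(\sqrt{g_i})$. ∎

Proposition 2.5, with Lemmas 2.3 and 2.4, proves all the lower bounds in Theorem 2.2, including $\theta_2=2$.

*Remark 2.6.* For a fixed solvable problem and fixed regular splittings, every sufficiently large $p$ gives convergence. Indeed, in the normalized variables the inner map is a contraction with constant $\|N\|$. Comparison with its fixed point gives $\|s^0\|\le2\|d\|/(1-\|N\|)$. The last term of (2.4) is therefore $O(\|N\|^p\|d\|^2)$, and $\Gamma$ can be taken arbitrarily close to $2$.

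*Remark 2.7.* Damping the inner iteration removes the decay in Theorem 2.2(iii). Suppose that $B\preceq G$, so that $0\preceq N\preceq Q$. By (2.2), $s^lNs^l$ is nonincreasing, and hence

$$|s^{p-1}Nd|\le\sum_{l<p}s^lNs^l\le E.$$

Then (2.4) gives $\Gamma=4$. In this case $\theta<3/2$ suffices for every $p$, odd or even.

## 3. Cycles of the two-stage algorithm.

For odd $p$ the obstruction is already present for linear equations. Given $\theta\in(1,2)$, take $n=1$, $G=1$, $B=1+\gamma$, $M=\theta B$ and $q=-M$, where $\gamma^p=2/\theta-1$. Near the solution $x=1$, an outer step multiplies the error by $1-\theta(1+\gamma^p)=-1$. This proves Theorem 2.2(i).

For even $p$ we first construct two inner loops that undo each other, and choose $M$ and $q$ afterwards.

**LEMMA 3.1.** *Suppose that $p$ inner steps for $c$ carry $x$ to $\hat x\ne x$, and that $p$ inner steps for $\hat c$ carry $\hat x$ to $x$. Put $d:=\hat x-x$ and $u:=\hat c-c$. Then $ud\ge0$. Moreover, for every*

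$$\theta>\bar\theta:=1+\frac{ud+uB^{-1}u}{ud+dBd}\tag{3.1}$$

*there are $q$ and a symmetric $M$ with $0\prec M\preceq\theta B$ for which Algorithm 2.1, started at $x$, alternates between $x$ and $\hat x$.*

*Proof.* Each inner loop decreases its own objective. Adding these two inequalities gives $ud\ge0$.

Put $g:=Bd+u$, so that $gd>0$ and $gB^{-1}g=\bar\theta\,gd$. The Cauchy–Schwarz inequality gives $gd\le\bar\theta\,dBd$. Hence $v:=\theta Bd-g$ satisfies $vd>0$. Define

$$M:=\theta B-\frac{vv'}{vd},\qquad q:=c-(M-B)x.$$

Then $M\preceq\theta B$, and $M\succ0$ because $\theta\,vd-vB^{-1}v=(\theta-\bar\theta)gd>0$. Finally $Md=g$, so $Cx+q=c$ and $C\hat x+q=\hat c$. ∎

**PROPOSITION 3.2.** *For every $p\ge3$, Algorithm 2.1 has a cycle of period two on a problem with $n=4$, $M\succ0$, and both splittings symmetric and regular.*

*Proof.* For small $\varepsilon\ge0$, consider the recurrences

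$$t_l=(1-\varepsilon)t_{l-1}+\lambda_l,\qquad z_l=-\tfrac12z_{l-1}+\tfrac12\lambda_l\qquad(1\le l\le p),$$

with $\lambda_l=0$ for $l\ge3$. Impose on $(t_0,z_0,\lambda_1,\lambda_2)$ the four linear equations

$$t_l+\tfrac12z_l+\varepsilon^2\lambda_l=1\quad(l=1,2),\qquad(t_p,z_p)=-(t_0,z_0).$$

For $\varepsilon=0$, elimination gives a unique solution. With $\eta:=(-\frac12)^{p-2}$ and $s:=2/(12+\eta)$, it has

$$z_1=5s,\quad z_2=-s,\quad\lambda_1=(10+\eta)s,\quad\lambda_2=3s,\quad t_2=\dots=t_p=1+\tfrac12s.$$

Since $|z_l|<s$ for $l\ge3$, this solution satisfies

$$\lambda_1,\lambda_2>0,\qquad z_p\ne0,\qquad t_l+\tfrac12z_l>1\quad(3\le l\le p).\tag{3.2}$$

By continuity, we can fix a small $\varepsilon>0$ and a solution satisfying (3.2).

In Euclidean $R^4$, with coordinates $(t,z,\chi,\hat\chi)$, let

$$X:=\{t+\tfrac12z+\varepsilon\chi\ge1,\ \ -t-\tfrac12z+\varepsilon\hat\chi\ge1\},\qquad I-B:=\operatorname{diag}(1-\varepsilon,-\tfrac12,0,0).$$

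Take $c:=(0,0,0,-L)$ and $\hat c:=(0,0,-L,0)$, with $L$ large. Start at $x:=(t_0,z_0,L,0)$ and repeatedly project $(I-B)y-c$ on $X$. By (3.2), the successive points are $(t_l,z_l,\varepsilon\lambda_l,L)$. They end at $\hat x:=(t_p,z_p,0,L)$. By the symmetry $(t,z,\chi,\hat\chi)\mapsto(-t,-z,\hat\chi,\chi)$, the $p$ steps for $\hat c$ lead back to $x$.

Here $u=(0,0,-L,L)$ and $d=(2t_p,2z_p,-L,L)$. Thus $uB^{-1}u<dBd$, and $\bar\theta<2$.

Finally, add two inequalities that hold strictly at all the points visited, chosen so that the four normals are independent. Use the four slacks as coordinates. The feasible set becomes $R^4_+$, the Euclidean norm becomes a norm $\|\cdot\|_G$, and the steps take the form (2.1). The relation $0\prec B\prec2G$ holds and $\bar\theta$ is unchanged. Apply Lemma 3.1 with $\bar\theta<\theta<2$. ∎

This completes Theorem 2.2(ii). We now give the main example.

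**PROPOSITION 3.3.** *There is an absolute constant $c_0$ such that, for every sufficiently large even $p$, Algorithm 2.1 has a cycle of period two on a problem with*

$$n=O(\sqrt p),\qquad G=I,\qquad0\prec B\prec2I,\qquad0\prec M\preceq(1+c_0/\sqrt p)B.$$

In this example a planar vector changes sign at each inner step. It is turned through the angle $\pi$ by $J$ groups of constraints, and loses $O(1/J)$ of its length in the process. Slow variables, called clocks, bring the groups into play in turn, at a cost $O(J/p)$ in the objective. The two losses balance when $J$ has order $\sqrt p$.

*Proof. Step 1: an auxiliary iteration.* Put $J:=\lfloor\sqrt{p/20}\rfloor$, so that $20J^2\le p\le80J^2$. Two absolute constants $m,k\ge1$ will be chosen below, after which $J$ is assumed sufficiently large. In Steps 1–5, constants in $O(\cdot)$ do not depend on $m$, $k$ or $p$. Define $\varepsilon$, $\gamma\in(0,1)$, $\alpha\in(0,1)$ and $\tau_l$ by

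$$\varepsilon=\frac kJ,\qquad\gamma^p=\frac1{1+2\varepsilon},\qquad(1-\alpha)^p=\frac12,\qquad\tau_l=2-2(1-\alpha)^l.$$

Then $1/(2p)\le\alpha\le1/p$. The numbers $\tau_l$ increase from $\tau_0=0$ to $\tau_p=1$, with increments between $1/(2p)$ and $2/p$.

The variables are $z\in R^2$, $\chi\in R$, and clocks $r_j,t_j$ for $1\le j\le J$. Each clock has a **size** $\sigma$, equal to $j/J$ for $r_j$ and to $1$ for $t_j$. A generic clock is denoted by $r$. The Euclidean coordinates are

$$\xi:=\big(z,\ \chi,\ (\sqrt m\,r_j)_j,\ (\sqrt m\,t_j)_j\big).$$

Put

$$e^1:=(1,0),\qquad a:=z-\chi e^1,\qquad n^j:=\Big(-\sin\frac{\pi j}J,\ \cos\frac{\pi j}J\Big),\qquad V_j:=t_j-2r_j,$$

and define

$$\Phi(\xi):=\frac1{16J}\sum_{j=1}^J\sum_{\pm,\pm}(\pm n^ja\pm8V_j-4)_+^2+\frac m8\sum_{\text{clocks}}\sum_\pm(\pm r-\sigma/2)_+^2.\tag{3.3}$$

The four terms with index $j$ in the first sum form **group $j$**.

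Write $\Phi(\xi)=\frac12\|(A\xi-\beta)_+\|^2$. Then $\|A\|\le1$ for large $J$, because

$$\|A\xi\|^2\le\tfrac12\|a\|^2+\Big(\frac{160}J+\frac m2\Big)\sum_j(r_j^2+t_j^2)\le\|\xi\|^2.$$

Hence $S(\xi):=\xi-\nabla\Phi(\xi)$ is nonexpansive. It is odd because $\Phi$ is even. Let

$$F_\pm(\xi):=RS(\xi)\pm b,$$

where the diagonal matrix $R$ and the vector $b$ have the following entries.

| coordinate | $R$ | $b$ |
|---|---|---|
| $z$ | $-\gamma$ | $-(1+\gamma)\varepsilon e^1$ |
| $\chi$ | $0$ | $-\varepsilon$ |
| clock of size $\sigma$ | $1-\alpha$ | $\sqrt m\,\alpha(2-\sigma/2)$ |

Both maps $F_\pm$ are strict contractions. Let $\Omega$ be the nonempty closed set on which

$$\chi=\varepsilon,\qquad\tfrac12\le\|a\|\le1,\qquad|\arg a|\le\frac{100}J,\qquad\Big|r+\frac\sigma2\Big|\le\frac1{6J}\ \text{ for every clock}.$$

We claim that $-F_+^p$ maps $\Omega$ into itself.

Let $\xi^0\in\Omega$ and $\xi^{l+1}=F_+(\xi^l)$. Put $v^l:=(-1)^la^l$. Since $\Phi$ is even in $a$ for fixed clocks,

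$$v^{l+1}=\begin{cases}\gamma(v^0-\nabla_a\Phi+2\varepsilon e^1),&l=0,\\ \gamma(v^l-\nabla_a\Phi),&l\ge1,\end{cases}\tag{3.4}$$

where the gradient is evaluated at $v^l$ and the current clocks. Write $\arg v^l=\pi\tau_l+\vartheta_l$. We prove by induction on $l\le p$ that

$$\tfrac12\le\|v^l\|\le2,\qquad|\vartheta_l|\le\frac{100}J,\qquad\Big|r^l-\min\{\tau_l,\sigma\}+\frac\sigma2\Big|\le\frac1{3J}\ \text{ for every clock}.\tag{3.5}$$

These bounds hold at $l=0$. Steps 2–5 show that they hold at a given index if they hold at all earlier ones.

*Step 2: the active groups.* We suppress the index $l$. Let $\delta_j\in[-\frac12,\frac12]$ be congruent to $\tau-j/J$ modulo $1$. By (3.5), $V_j$ is within $1/J$ of $|\tau-j/J|-\frac12$. Thus $o_j:=4-8|V_j|$ satisfies

$$\big|\,o_j-8|\delta_j|\,\big|\le8/J.\tag{3.6}$$

Put $\zeta_j:=\pi\delta_j+\vartheta$, so that $|n^jv|=\|v\|\,|\sin\zeta_j|$.

Group $j$ contributes to $\nabla\Phi$ only if $|n^jv|>o_j$, in which case we call it active. For an active group,

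$$2\pi|\delta_j|+2|\vartheta|>8|\delta_j|-8/J,$$

and so $\delta_j=O(1/J)$. Three facts follow:

- At each step, $O(1)$ groups are active.
- Each group is active during $O(p/J)=O(J)$ steps.
- For an active group, both $\zeta_j$ and $|n^jv|-o_j$ are $O(1/J)$.

For any real $o$, the function $x\mapsto(x-o)_+-(-x-o)_+$ is odd, nondecreasing and $2$-Lipschitz, and it is at least $x-o_+$ for $x\ge0$. Therefore

$$\nabla_a\Phi=\sum_{j\text{ active}}\mu_j(n^jv)n^j,\qquad0\le\mu_j\le\frac1{2J},\qquad\mu_j|n^jv|\ge\frac{|n^jv|-(o_j)_+}{8J}.\tag{3.7}$$

In particular $\|v-\nabla_a\Phi\|\le\|v\|$. The components of $v-\nabla_a\Phi$ along $v$ and along its counterclockwise normal are

$$\|v\|\Big(1-\sum\mu_j\sin^2\zeta_j\Big)\qquad\text{and}\qquad-\|v\|\sum\mu_j\sin\zeta_j\cos\zeta_j.\tag{3.8}$$

So subtracting the gradient multiplies the length by a factor in $[1-O(J^{-3}),1]$, and changes the argument by $O(J^{-2})$.

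*Step 3: the argument.* We first ignore the term $2\varepsilon e^1$ in (3.4). Then $\vartheta$ changes by $O(J^{-2})$ per step, so only the case $|\vartheta|\ge50/J$ needs attention.

Suppose that $\vartheta\ge50/J$. A group with $\zeta_j\le0$ is inactive, because (3.6) gives

$$|n^jv|\le2\pi|\delta_j|-2\vartheta\le o_j.$$

By (3.8), no active group turns $v$ counterclockwise. Some group has $|\delta_j|\le1/(2J)$. For that group $|n^jv|\ge20/J$ and $o_j\le12/J$, so (3.7) gives $\mu_j|n^jv|\ge J^{-2}$. Since $\|v\|\le2$, the clockwise turn is at least $1/(3J^2)$.

Likewise, if $\vartheta\le-50/J$, there is a counterclockwise turn of at least $1/(3J^2)$. The reference angle $\pi\tau_l$ moves by at most $2\pi/p<1/(3J^2)$. In both cases $|\vartheta|$ does not increase.

At $l=0$, adding $2\varepsilon e^1$ moves the argument toward zero. The resulting $\vartheta_1$ lies between $-\pi\tau_1$ and the value just estimated. Thus the second bound in (3.5) is preserved.

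*Step 4: the length.* Adding $2\varepsilon e^1$ at $l=0$ increases the length by an amount between $\frac32\varepsilon$ and $2\varepsilon$. The product of at most $p$ factors from Step 2 is $1-O(1/J)$. Hence, for $l\ge1$,

$$\gamma^l\big(\tfrac12+\tfrac32\varepsilon\big)\big(1-O(1/J)\big)\le\|v^l\|\le\gamma^l(1+2\varepsilon).$$

For $\varepsilon\le\frac12$, the left side is at least $\frac12(1+\varepsilon/2)(1-O(1/J))$. Choose $k$ so large that this is at least $\frac12$. The first bound in (3.5) follows, and moreover $\|v^p\|\le1$.

*Step 5: the clocks.* Without the contribution of its group, a clock follows the map

$$r\mapsto(1-\alpha)\Big(r-\tfrac14(r-\sigma/2)_++\tfrac14(-r-\sigma/2)_+\Big)+\alpha(2-\sigma/2),$$

which has Lipschitz constant $1-\alpha$. The orbit of this map from $-\sigma/2$ equals $\tau_l-\sigma/2$ until it passes $\sigma/2$. From then on it stays in $[\sigma/2,\sigma/2+8\alpha]$, which the map sends into itself.

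By Step 2, the group displaces the clock by $O(1/(mJ^2))$ during each of $O(J)$ steps. The clock error in (3.5) is therefore at most

$$\frac{(1-\alpha)^l}{6J}+8\alpha+O\Big(\frac1{mJ}\Big).$$

Choose $m$ so that, for large $J$, the last two terms sum to at most $1/(12J)$. This completes the induction. It also shows that $|r^p-\sigma/2|\le1/(6J)$.

Now $p$ is even, so $a^p=v^p$, and its argument is within $100/J$ of $\pi$. Also $\chi^p=-\varepsilon$. Thus $-\xi^p\in\Omega$, as claimed. By the contraction principle and the oddness of $S$, there is $\xi^*\in\Omega$ with

$$F_+^p(\xi^*)=-\xi^*,\qquad F_-^p(-\xi^*)=\xi^*.\tag{3.9}$$

*Step 6: realization on the orthant.* Append the rows of $(I-A'A)^{1/2}$ to $A$. The resulting matrix $U$ has $O(J)$ rows and satisfies $U'U=I$. Extend $\beta$ by entries so large that the new components of $U\xi-\beta$ are negative along the whole orbit (3.9). Along that orbit,

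$$y(\xi):=(\beta-U\xi)_+\qquad\text{satisfies}\qquad U'(\beta-y(\xi))=S(\xi).$$

Put

$$G:=I,\qquad B:=I-URU',\qquad c^\pm:=\pm Ub-B\beta.$$

Then $0\prec B\prec2I$, and

$$\big((I-B)y(\xi)-c^\pm\big)_+=\big(\beta-URS(\xi)\mp Ub\big)_+=y(F_\pm(\xi)).$$

Thus Lemma 3.1 applies with $x=y(\xi^*)$, $\hat x=y(-\xi^*)$, $c=c^+$ and $\hat c=c^-$.

We have $u=-2Ub$, $U'd=2S(\xi^*)$, and $B=U(I-R)U'+(I-UU')$. The constants $m$ and $k$ are now fixed. Every coordinate of $S(\xi^*)$ is $O(1)$, and its $z$-part has norm at least $\frac14$. Consequently

$$dBd\ge4\,S(\xi^*)(I-R)S(\xi^*)\ge\tfrac14,$$

$$ud=-4\,bS(\xi^*)=O(\varepsilon+J\alpha)=O(1/J),$$

$$uB^{-1}u=4\,b(I-R)^{-1}b=O(\varepsilon^2+J\alpha)=O(1/J).$$

By (3.1), $\bar\theta=1+O(p^{-1/2})$, which proves the proposition. ∎

Since $\theta_p\le2$, the finitely many remaining even values of $p$ are covered by enlarging $c_0$. This completes the proof of Theorem 2.2.

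## 4. Conclusions.

Among fixed numbers of warm-started symmetric regular inner steps, only two can replace the error conditions of [10] for all symmetric regular outer splittings. For larger even $p$, the guaranteed margin beyond $M\preceq B$ has exact order $p^{-1/2}$.

The failure reaches the main application of [10], the block Jacobi method. There $B=\lambda I+D$, where $D$ is a block diagonal part of $M$. We take $\lambda=0$.

**COROLLARY 4.1.** *Let $1<\theta<2$, and let $p$ be even and sufficiently large. There is a problem (1.1) whose matrix is positive definite with unit diagonal and has a block diagonal part $D$ satisfying $M\preceq\theta D$ and $D\prec2I$, with the following property. Block Jacobi with $p$ projected point Jacobi sweeps per block has a cycle of period two, while with two sweeps per block it converges from every $x^0\ge0$.*

*Proof.* Take $B$, $C$ and $q$ from Proposition 3.3, with $1+c_0/\sqrt p\le\theta$. Put

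$$\tilde B:=\begin{pmatrix}I&B-I\\B-I&I\end{pmatrix},\qquad\tilde C:=\frac12\begin{pmatrix}C&C\\C&C\end{pmatrix}.$$

On vectors $(x,x)$ these act as $B$ and $C$. On vectors $(x,-x)$ they act as $2I-B$ and $0$. Hence $0\prec\tilde B\prec2I$ and $-\tilde B\prec\tilde C\preceq(\theta-1)\tilde B$.

Choose an integer $K\ge1/(\theta-1)$. Form the matrix with $K+1$ diagonal blocks $\tilde B$ and all off-diagonal blocks equal to $\tilde C/K$. An orthogonal change of the block index preserves $D$ and reduces this matrix to one block $\tilde B+\tilde C$ and $K$ blocks $\tilde B-\tilde C/K$. Each of these is positive definite and at most $\theta\tilde B$.

Use $2(K+1)$ copies of $q$ as the linear term. On vectors consisting of identical copies, the method reproduces the cycle of Proposition 3.3. Convergence with two sweeps follows from Theorem 2.2(ii). ∎

We have not determined the exact value of $\theta_p$ for even $p\ge4$, the threshold in a fixed dimension, or the best constant in Remark 2.7.
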